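\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\kk}{\mathbf k}
\newcommand{\vv}{\mathbf v}
\newcommand{\RR}{\mathbb R}
\newcommand{\DH}{\mathbb H}
\newcommand{\HH}{\mathit{HH}}
\newcommand{\dgh}{d_{\mathit{GH}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ind}{Ind}
\DeclareMathOperator{\Conf}{Conf}
\DeclareMathOperator{\Bor}{Bor}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Vol}{Vol}

\begin{document}

\title[Bigraded barcodes and configuration spaces]
{Bigraded persistence barcodes and configuration spaces}
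\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We describe the limit of the persistent double homology of finer and finer samples of a compact metric space~$X$. At every scale it is computed by a spectral sequence built from the configuration spaces of~$X$. If antipodes in $X$ are unique, the limit at the diameter is the twisted compactly supported cohomology of the configuration spaces of antipodal pairs. For antipodal $n$-manifolds we prove that dense finite samples have exactly this double homology, and that the lengths of the limiting bars determine the $n$th root of the volume up to a universal factor.
\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a finite sample of a compact metric space, and let $R(X,t)$ be its Vietoris--Rips complex at scale~$t$. Two results justify studying the space through the persistent homology of~$R(X,t)$. The stability theorem shows that the barcodes converge as the sample becomes dense. The theorems of Hausmann~\cite{Hau} and Latschev~\cite{Lat} say what is being measured: a dense sample of a closed Riemannian manifold has, at small scales, the homology of the manifold.

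Toric topology provides another invariant of a simplicial complex~$K$, the bigraded double homology $\HH_{-i,2j}(\mathcal Z_K)$ of its moment-angle complex~\cite{LPSS}. Bahri, Limonchenko, Panov, Song and Stanley~\cite{BLPSS} proved that the barcodes of $t\mapsto\HH_{-i,2j}(\mathcal Z_{R(X,t)})$ are stable. They left open what these barcodes measure. Their examples show that one outlier can make the barcode trivial, and they suggest tentatively that it may respond to minimal subcomplexes carrying homology classes. Later work treats wedge-decomposable complexes~\cite{SV}, triangulated spheres~\cite{Val}, tight triangulations~\cite{KSV} and the comparison with \"uberhomology~\cite{CCC2}. All of it concerns finite complexes, and we know of no earlier description of a nontrivial limit, even for samples of a circle.

We show that the limit is governed by configuration spaces. Call $w=j-i$ the \emph{weight} of the bidegree $(-i,2j)$. Write $\Conf_w(Q)$ for the space of unordered $w$-element subsets of~$Q$, and $\kk^\pm$ for the sign local system on it. For instance, if $t$ is slightly smaller than~$\pi$ and $X$ is a sufficiently dense sample of the round sphere~$S^n$, then
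\[
  \HH_{-i,2j}(\mathcal Z_{R(X,t)})\cong
  H_c^{2i-j}\bigl(\Conf_{j-i}(\RR P^n);\kk^\pm\bigr).
\]
The same formula holds with any closed connected Riemannian manifold $M$ in place of~$\RR P^n$, once a sample of $M$ has been symmetrized by a simple stable operation (Example~\ref{ex-sym}). The scale has to be large, because in a fixed bidegree the double homology at small scales is trivial (Proposition~\ref{small}).

In Section~\ref{sec-prelim} we extend persistent double homology to compact metric spaces.

In Section~\ref{sec-conf} we prove a Hochster formula for an arbitrary compact metric space at an arbitrary positive scale. It takes the form of a spectral sequence starting from sheaf cohomology of configuration spaces (Theorem~\ref{thm-ss}). It follows that a compact semialgebraic set has finitely many bars in each bidegree (Corollary~\ref{cor-semi}). If each point has at most one antipode, the spectral sequence collapses at the diameter. It then gives $H_c^*(\Conf_w(Q);\kk^\pm)$, where $Q$ is the space of antipodal pairs (Theorem~\ref{thm-diam}).

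In Section~\ref{sec-sample} we prove the counterpart of the theorems of Hausmann and Latschev (Theorem~\ref{thm-sample}). For an antipodal manifold of diameter~$D$, the formula holds in weight $w$ for a finite sample at the single scale $D-\eps$. We need $\eps\le\gamma/w$ and Gromov--Hausdorff error less than $\gamma\eps/w^2$, where $\gamma>0$ depends only on the manifold.

In Section~\ref{sec-hard} we compare double homology with configuration spaces of hard spheres (Theorem~\ref{thm-hard}). Over $\mathbb F_2$, an antipodal $n$-manifold has exactly one bar of bidegree $(-(n+1)w,2(n+2)w)$ ending at~$D$. Its length $\ell_w$ satisfies
\[
  \frac1{12}-o(1)\le
  \ell_w\Bigl(\frac{\omega_n\,w}{\Vol Q}\Bigr)^{1/n}\le 2+o(1)
  \qquad(w\to\infty),
\]
where $\omega_n$ is the volume of the unit ball in $\RR^n$ (Corollary~\ref{cor-vol}).

Several tools are borrowed. The homotopy relation on graphs is Dochtermann's $\times$-homotopy~\cite{Doc}. Our filtration is an Alexander--Spanier version of the diagonal filtration of Gelfand and Fuks~\cite{Fuk}; configuration spaces with sign coefficients arise in a similar way in Vassiliev's work~\cite{Vas}. The contraction in Lemma~\ref{crush} follows the method of Hausmann and Latschev, and covers by disjoint unions of balls come from Weiss~\cite{Wei}. Graphs of distant pairs are used for other purposes in~\cite{AEMM,LMW}. For the topology of hard spheres, and for packing invariants attached to homology classes, see~\cite{BBK,Gro}.

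\section{Preliminaries}\label{sec-prelim}

\subsection{Double homology of a graph}
Coefficients lie in a principal ideal domain~$\kk$, which is a field whenever barcodes are mentioned. Graphs have no loops and may be infinite. We write $G[I]$ for an induced subgraph, $\Ind G$ for the complex of finite independent sets, and $\Delta^I$ for the full simplex on~$I$. For $w\ge1$ and a nonempty finite set $I$ of vertices, put
\[
  F_w(G;I)=\widetilde H_{w-1}(\Ind G[I]).
\]
This is a covariant functor of~$I$.

Suppose that $G$ is finite and $K=\Ind G$. The Hochster decomposition reads
\begin{equation}\label{hoch}
  H_{w-j,2j}(\mathcal Z_K)=\bigoplus_{|I|=j}F_w(G;I).
\end{equation}
The double homology $\HH_{w-j,2j}(\mathcal Z_K)$ is the homology of~\eqref{hoch} with respect to the alternating sum of the maps $F_w(G;I)\to F_w(G;I\cup\{v\})$, see~\cite{LPSS}. The part of weight $0$ is always one copy of $\kk$ in bidegree $(0,0)$, and we ignore it.

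\begin{definition}
Let $G$ be any graph, with vertex set~$V$. Write $|\vv|$ for the set of entries of a tuple~$\vv$. Define $C_w^0(G)=0$ and, for $j\ge1$,
\[
  C_w^j(G)=\prod_{\vv\in V^j}F_w(G;|\vv|),\qquad
  (\partial'c)(v_0,\dots,v_j)=\sum_a(-1)^ac(v_0,\dots,\widehat v_a,\dots,v_j),
\]
where each term is mapped to $F_w(G;\{v_0,\dots,v_j\})$. The cohomology of this complex is denoted by $\DH_w^j(G)$. If $V$ is partitioned into finitely many blocks, then $C_w^\circ(G)$ denotes the subcomplex of cochains that vanish on every tuple missing a block.
\end{definition}

\begin{proposition}
For finite $G$ we have $\DH_w^j(G)\cong\HH_{w-j,2j}(\mathcal Z_{\Ind G})$, naturally with respect to deletion of edges.
\end{proposition}
\begin{proof}
As functors of the nonempty set $I\subset V$, the ordered and the oriented chain complexes of $\Delta^I$ are projective resolutions of the constant functor~$\kk$. So they are homotopy equivalent. Apply $\operatorname{Hom}(-,F_w(G;-))$.
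\end{proof}

\subsection{Homotopy invariance}
Two graph homomorphisms $f,g\colon G\to G'$ are \emph{adjacent} if $f(u)g(v)$ is an edge whenever $uv$ is an edge. A homomorphism is an \emph{equivalence} if it has a two-sided inverse up to finite chains of adjacencies.

\begin{proposition}\label{homotopy}
The complex $C_w(G)$ is a contravariant functor of~$G$, and adjacent homomorphisms induce homotopic maps. The same holds for $C_w^\circ(G)$ and homomorphisms that preserve the labels of the blocks.
\end{proposition}
\begin{proof}
Let $f$ and $g$ be adjacent, possibly equal. Given a finite $I$ and a nonempty $J\subset f(I)\cup g(I)$, choose $\sigma\colon J\to I$ with $y\in\{f\sigma(y),g\sigma(y)\}$ for all~$y$. If $\sigma,\sigma'$ are two such choices and $\sigma(y)\sigma'(y')$ is an edge, then $yy'$ is an edge. So $\sigma$ is a simplicial map $\Ind G'[J]\to\Ind G[I]$, and any two choices are contiguous. We obtain canonical maps $\theta\colon F_w(G';J)\to F_w(G;I)$, compatible with enlarging $I$ and~$J$.

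The formula $(f^*c)(\vv)=\theta c(f\vv)$ defines the functor. The usual prism operator
\[
  (hc)(v_1,\dots,v_j)=\sum_a(-1)^{a-1}\theta c(fv_1,\dots,fv_a,gv_a,\dots,gv_j)
\]
satisfies $\partial'h+h\partial'=g^*-f^*$. Both formulas preserve~$C_w^\circ$.
\end{proof}

\begin{example}\label{pullback}
Given a surjection $p\colon W\to V$, let $p^{-1}G$ be the graph on $W$ in which $uv$ is an edge if and only if $p(u)p(v)$ is an edge. Then $p\colon p^{-1}G\to G$ is an equivalence, with any section as an inverse. For finite graphs this recovers the invariance of double homology under doubling~\cite{BLPSS}.
\end{example}

\subsection{Compact spaces}
For a pseudo-metric space $(X,d)$ and $t\ge0$, let $G(X,t)$ be the graph whose edges are the pairs with $d(x,y)>t$. Then $R(X,t)=\Ind G(X,t)$. Put
\[
  \DH_w^j(X,t)=\DH_w^j(G(X,t)),\qquad
  \DH_w^j(X,t^-)=\varinjlim_{s<t}\DH_w^j(X,s).
\]
These two persistence modules are at interleaving distance zero. For finite~$X$, the first is the persistent double homology of~\cite{BLPSS} in bidegree $(w-j,2j)$.

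The stability theorem of~\cite{BLPSS} extends to compact spaces. Indeed, let $Z\subset X\times X'$ be a correspondence of distortion at most~$\eps$. After pulling back to~$Z$, we have $G(X,t+\eps)\subset G(X',t)$ and $G(X',t+\eps)\subset G(X,t)$. By Example~\ref{pullback}, the interleaving distance satisfies
\begin{equation}\label{stab}
  d_{\mathit{IL}}\bigl(\DH_w^j(X,-),\DH_w^j(X',-)\bigr)\le2\dgh(X,X').
\end{equation}
Taking $X'$ finite, we see that for compact $X$ the structure maps between distinct scales have finite rank. Such a module has a persistence diagram, which is stable in the bottleneck distance~\cite{CSGO}. We call it the barcode of~$X$. By~\eqref{stab}, it is the limit of the barcodes of samples.

The next statement shows that the literal analogue of Hausmann's theorem fails. In weight one it is close to the description of bold homology by connected dominating sets~\cite{CCC1}.

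\begin{proposition}\label{small}
Suppose that $X$ cannot be covered by $j$ closed balls of radius~$t$. Then $\DH_w^j(X,t)$ is $\kk$ if $(j,w)=(2,1)$, and is zero otherwise.
\end{proposition}
\begin{proof}
Define a complex $U$ like~$C_w$, using unreduced homology. The group $H_{w-1}(R(I,t))$ is a sum over connected components. Filter $U$ by the number of vertices of the component.

The graded pieces are products of complexes indexed by finite sets $T$ with $R(T,t)$ connected. Let $T^\perp$ consist of the points at distance greater than $t$ from~$T$. The factor indexed by $T$ is the ordered cochain complex of the pair $(\Delta^T*\Delta^{T^\perp},\partial\Delta^T*\Delta^{T^\perp})$ with constant coefficients. If $|T|\le j$, then $T^\perp\ne\varnothing$, so the factor is acyclic. Larger sets $T$ do not occur in degrees up to~$j$.

Hence $U$ has no cohomology in degrees up to~$j$, which settles $w\ge2$. For $w=1$, use the exact sequence $0\to\widetilde H_0\to H_0\to\kk\to0$. The complex with constant coefficients has cohomology $\kk$ in degree $1$ only.
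\end{proof}

\section{Double homology and configuration spaces}\label{sec-conf}

\subsection{A Hochster formula for compact spaces}
Fix a compact metric space~$X$, a scale $t>0$ and a weight $w\ge1$.

\begin{definition}
For $S\in\Conf_m(X)$, let $G_S$ be the graph on $S$ whose edges are the pairs at distance at least~$t$. If $S'$ is close to~$S$, the nearest-point bijection is a homomorphism $G_{S'}\to G_S$. The \emph{Hochster sheaf} $\mathcal H_w^t$ on $\Conf_m(X)$ has stalks
\[
  (\mathcal H_w^t)_S=F_w(G_S;S)\otimes H^{m-1}(\Delta^S,\partial\Delta^S).
\]
Its local sections are obtained by transporting an element at $S$ to the nearby sets~$S'$ along these bijections.
\end{definition}

Consider the complex
\[
  A=\varinjlim_{s<t}C_w(G(X,s)),
\]
whose cohomology is $\DH_w^*(X,t^-)$. Let $\exp X$ be the compact space of nonempty closed subsets of $X$ with the Hausdorff metric. Let $\exp_mX$ be the closed subspace of sets with at most $m$ points, so that $\Conf_m(X)=\exp_mX\setminus\exp_{m-1}X$.

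Say that $c\in A^j$ \emph{vanishes near} $S\in\exp X$ if some representative of $c$ vanishes on all $\vv$ with $|\vv|$ in some neighbourhood of~$S$. The remaining sets $S$ form a closed set $\supp c\subset\exp_jX$. Let $\mathcal C^j$ be the sheaf on $\exp X$ of germs of elements of~$A^j$. Its stalk $\mathcal C_S^j$ is the quotient of $A^j$ by the elements that vanish near~$S$. For the standard properties of c-soft sheaves used below, see~\cite[Chapter~II]{KS}.

\begin{lemma}\label{soft}
The sheaf $\mathcal C^j$ is c-soft, and $A^j=\Gamma(\exp X;\mathcal C^j)$.
\end{lemma}
\begin{proof}
An arbitrary function $\varphi\colon\exp X\to\mathbb Z$ acts by $(\varphi c)(\vv)=\varphi(|\vv|)c(\vv)$. So $\mathcal C^j$ is a module over the flabby sheaf of all integer-valued functions, and is therefore c-soft.

By compactness, an element of $A^j$ that vanishes near every point is zero. A global section is represented by elements $c_a\in A^j$ on the members $U_a$ of a finite open cover. Partition $\exp X$ into sets $E_a$ with $\overline{E_a}\subset U_a$. Then $\sum_a1_{E_a}c_a$ represents the section everywhere.
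\end{proof}

Let $S\in\Conf_m(X)$, and let $N_\eta$ be the union of the open $\eta$-balls about its points. Call a pair $(s,\eta)$ with $0<s<t$ \emph{adapted} to $S$ if these balls are disjoint and
\[
  G(X,s)[N_\eta]=p^{-1}G_S,
\]
where $p\colon N_\eta\to S$ collapses each ball to its centre. This holds when $s$ exceeds all the distances in $S$ that are smaller than~$t$, and $\eta$ is small in terms of $s$ and~$S$. So adapted pairs are cofinal.

A finite set is at Hausdorff distance less than $\eta$ from $S$ exactly when it lies in $N_\eta$ and meets every ball. Taking the balls as blocks, we get
\begin{equation}\label{stalk}
  \mathcal C_S=\varinjlim_{(s,\eta)}C_w^\circ(p^{-1}G_S).
\end{equation}
The right side is a complex. We denote its differential by~$\partial^\circ$.

\begin{lemma}\label{local}
The maps $\partial^\circ$ make the restriction of $\mathcal C$ to $\Conf_m(X)$ a complex of sheaves. Its cohomology is $\mathcal H_w^t$ in degree~$m$ and zero in other degrees. If $F_w(G_S;S)=0$, then $\mathcal C_S=0$.
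\end{lemma}
\begin{proof}
For a finite $I\subset N_\eta$ that meets every ball, $p$ induces a homotopy equivalence $\Ind(p^{-1}G_S)[I]\to\Ind G_S$. This gives the last assertion.

Give $S$ the partition into points. By Proposition~\ref{homotopy} and Example~\ref{pullback}, restriction to tuples in $S$ is a quasi-isomorphism $C_w^\circ(p^{-1}G_S)\to C_w^\circ(G_S)$, with homotopy inverse~$p^*$. The target is the ordered cochain complex of $(\Delta^S,\partial\Delta^S)$ with coefficients in $F_w(G_S;S)$, shifted by one. So $\mathcal C_S$ has the stated cohomology.

For $c\in C_w^\circ(p^{-1}G_S)$, let $\bar c\in A$ be its extension by zero. Let $S'\in\Conf_m(X)$ be close to~$S$. Small balls about the points of $S'$ lie one in each block of~$N_\eta$, so $\partial^\circ(\bar c_{S'})=(\overline{\partial'c})_{S'}$. Thus $\partial^\circ$ is a map of sheaves. If $c=p^*c_0$ for a cocycle $c_0\in C_w^\circ(G_S)$, then restricting to tuples in $S'$ shows that the class of $\bar c_{S'}$ is the transport of~$[c_0]$. This identifies the cohomology sheaf.
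\end{proof}

\begin{theorem}\label{thm-ss}
For every compact metric space~$X$, every $t>0$ and every $w\ge1$, there is a convergent first-quadrant spectral sequence
\[
  E_1^{m,q}=H_c^q\bigl(\Conf_m(X);\mathcal H_w^t\bigr)\ \Longrightarrow\ \DH_w^{m+q}(X,t^-),\qquad m\ge1.
\]
It is natural in~$t$.
\end{theorem}
\begin{proof}
Let $A_m$ consist of the elements whose support misses $\exp_{m-1}X$. Then $A_1=A$, and $A_m^j=0$ for $m>j$.

If $|\vv|$ is close to a finite set~$S$, then the set of entries of each face of $\vv$ is close to a nonempty subset of~$S$. It follows that $A_m$ is a subcomplex. It also follows that $(\partial'c)_S=\partial^\circ(c_S)$ for $c\in A_m$ and $S\in\Conf_m(X)$, since $c$ vanishes near the proper subsets of~$S$. By Lemma~\ref{soft}, restriction of sections gives an isomorphism of complexes
\[
  A_m/A_{m+1}\cong\Gamma_c(\Conf_m(X);\mathcal C).
\]
The restricted sheaves are c-soft. By Lemma~\ref{local}, the cohomology of this complex in degree $m+q$ is $H_c^q(\Conf_m(X);\mathcal H_w^t)$. The filtration is finite in each degree and is preserved when $t$ increases, so the theorem follows.
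\end{proof}

For finite $X$ only the row $q=0$ occurs, and it is the Hochster decomposition~\eqref{hoch}.

\begin{corollary}\label{cor-semi}
Let $X\subset\RR^N$ be a compact semialgebraic set with the Euclidean metric. Then the barcode of $X$ has finitely many bars in each bidegree.
\end{corollary}
\begin{proof}
The rule defining $\mathcal H_w^t$ also defines a sheaf $\mathcal H$ on $\Conf_m(X)\times(0,\infty)$. It is locally constant on the semialgebraic sets where $G_S$ has a fixed number of edges, and it vanishes for $t>\operatorname{diam}X$. Extend it by zero to $(X^m/\mathfrak S_m)\times\RR$.

Proper direct images of constructible sheaves are constructible \cite[Proposition~8.4.8]{KS}. By proper base change, the groups $H_c^q(\Conf_m(X);\mathcal H_w^t)$ are therefore finite-dimensional, and are the stalks of sheaves $\mathcal R^q$ on $\RR$ that are locally constant off a finite set.

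For $t_0>0$, the structure maps give a morphism from the pullback of $\mathcal H_w^{t_0}$ to $\mathcal H$ over $[t_0,\infty)$. It induces a morphism from a constant sheaf to~$\mathcal R^q$, which is an isomorphism at~$t_0$. Hence it is an isomorphism on every interval $[t_0,t_1]$ that avoids the finite set.

Apply this for $m\le j+1$, and note that $H^j(A)=H^j(A/A_{j+2})$. We find that $\DH_w^j(X,t^-)$ is finite-dimensional and changes at finitely many values of~$t$ only.
\end{proof}

\subsection{Double homology at the diameter}
Let $X$ be a compact metric space of diameter $D>0$. An \emph{antipode} of $x$ is a point at distance $D$ from~$x$. We say that $X$ has \emph{unique antipodes} if each point has at most one antipode. In this case the points that have an antipode form a closed subspace~$Y$. The antipodal map $\tau$ is a free involution of~$Y$, and it is continuous because its graph is closed. We write $\pi\colon Y\to Q=Y/\tau$ for the projection to the \emph{space of antipodal pairs}.

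\begin{example}
A closed $C^1$ hypersurface in $\RR^N$ has unique antipodes, because a longest chord is normal to it at both ends. A centrally symmetric compact subset $X$ of a round sphere has unique antipodes, and $Q=X/\{\pm1\}$.
\end{example}

\begin{example}\label{ex-sym}
Let $Z$ be any compact metric space, scaled to have diameter at most~$1$. Its \emph{symmetrization} $Z^\pm$ consists of two isometric copies of~$Z$, with
\[
  d(x^+,y^-)=3-d(x,y).
\]
It has unique antipodes, with $D=3$ and $Q=Z$. Also $\dgh(Z_1^\pm,Z_2^\pm)\le\dgh(Z_1,Z_2)$, so the barcode of $Z^\pm$ is a stable invariant of~$Z$.

This invariant contains ordinary \v Cech persistence. Let $Z$ be finite and $0<\eps\le2$. The full subcomplex of $R(Z^\pm,3-\eps)$ on $I^+\sqcup J^-$ is disconnected exactly when $I$ and $J$ are nonempty and $J\subset\bigcap_{x\in I}B(x,\eps)$. It then has two components. For fixed~$I$, these terms of~\eqref{hoch} form the cochain complex of the simplex on $\bigcap_{x\in I}B(x,\eps)$. Taking cohomology in $J$ first identifies $\DH_1^j(Z^\pm,3-\eps)$, naturally in~$\eps$, with $H^{j-2}$ of the nerve of the open $\eps$-balls of~$Z$.
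\end{example}

\begin{theorem}\label{thm-diam}
Let $X$ be a compact metric space of diameter $D$ with unique antipodes, and let $Q$ be its space of antipodal pairs. Then, for all $w\ge1$ and all~$j$,
\[
  \DH_w^j(X,D^-)\cong H_c^{j-2w}\bigl(\Conf_w(Q);\kk^\pm\bigr).
\]
\end{theorem}
\begin{proof}
For $t=D$, the graph $G_S$ is a disjoint union of edges and isolated vertices. If there is an isolated vertex, then $\Ind G_S$ is a cone. Otherwise $\Ind G_S$ is a join of copies of~$S^0$, one for each edge. So $F_w(G_S;S)$ is $\kk$ if $S$ is a union of $w$ antipodal pairs, and is zero otherwise. These sets $S$ form a closed subspace of $\Conf_{2w}(X)$, which $\pi$ identifies with $\Conf_w(Q)$.

On this subspace $\mathcal H_w^D$ is a local system of rank one. Exchanging the two points of a pair acts by $-1$ on both tensor factors of the stalk. Exchanging two pairs acts by $-1$ on $F_w(G_S;S)$ and by $+1$ on $H^{2w-1}(\Delta^S,\partial\Delta^S)$. So the local system is~$\kk^\pm$. The spectral sequence of Theorem~\ref{thm-ss} is concentrated in the column $m=2w$, and the formula follows.
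\end{proof}

We will need a version with supports. In the situation of the theorem, Lemma~\ref{local} shows that every element of $A$ is supported in $\Conf_w(Q)$. For open $\Omega\subset\Conf_w(Q)$, the elements supported in $\Omega$ form the subcomplex $A(\Omega)=\Gamma_c(\Omega;\mathcal C)$. Hence, naturally in~$\Omega$,
\begin{equation}\label{supports}
  H^j(A(\Omega))\cong H_c^{j-2w}(\Omega;\kk^\pm).
\end{equation}

\section{Sampling}\label{sec-sample}
Stability allows the barcode of a sample to contain many short bars that disappear in the limit. In this section we show that for antipodal manifolds there is a range of scales with no such bars; see Theorem~\ref{thm-sample}.

\subsection{Antipodal manifolds}
\begin{definition}
An \emph{antipodal manifold} is a compact metric space $(Y,d)$ of diameter $D$ with the following structure. The space $Y$ is a closed Riemannian manifold of dimension $n\ge1$, with geodesic distance~$\rho$. It has a free $\rho$-isometric involution $\tau$ with connected quotient~$Q$. We have $d(x,y)=D$ if and only if $y=\tau x$, and
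\[
  D-d(x,y)=\rho(x,\tau y)+O\bigl(\rho(x,\tau y)^3\bigr)
  \quad\text{uniformly as }\rho(x,\tau y)\to0.
\]
\end{definition}

\begin{example}
The round sphere is an antipodal manifold. So is every centrally symmetric closed connected smooth submanifold of positive dimension in a round sphere, with the angular distance. Using the Euclidean distance instead only reparametrizes the filtration. If $M$ is a closed connected Riemannian manifold with $0<\operatorname{diam}M\le1$, then $M^\pm$ is an antipodal manifold with $Q=M$.
\end{example}

Fix an antipodal manifold~$Y$. For small $\eps>0$, the \emph{Borsuk graph} $\Bor_\eps$ has vertex set~$Y$, and $xy$ is an edge if $\rho(x,\tau y)<\eps$. By compactness there is a constant $L$ such that, for all small~$\eps$,
\begin{equation}\label{sandwich}
  \Bor_{\eps-L\eps^3}\subset G(Y,D-\eps)\subset\Bor_{\eps+L\eps^3}.
\end{equation}
In particular, for $t=D$ we have $A=\varinjlim_{\eps\to0}C_w(\Bor_\eps)$.

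We also write $\rho$ for the distance in~$Q$. Balls in $Q$ are open. A subset of $Q$ is \emph{convex} if any two of its points are joined by a unique minimizing geodesic, and this geodesic lies in the subset. Choose $\rho_0>0$ such that:
\begin{itemize}
\item $\rho(x,\tau x)\ge10\rho_0$ for all $x\in Y$;
\item all balls of radius at most $\rho_0$ in $Q$ are convex;
\item on $B(q,2\rho_0)$ the function $\rho(q,\cdot)^2$ is smooth, and the eigenvalues of its Hessian lie in $[1,4]$.
\end{itemize}
If $U$ lies in a ball of radius~$\rho_0$, then $\pi^{-1}U$ consists of two isometric copies $U^+$ and $U^-$ of~$U$. For $\eps\le2\rho_0$, the edges of $\Bor_\eps[\pi^{-1}U]$ are the pairs $x^+y^-$ with $\rho(x,y)<\eps$.

\subsection{Locality in a fixed weight}
The first lemma is a known connectivity bound for independence complexes, see~\cite{Bar,Mes}. We include the short proof.

\begin{lemma}\label{radius}
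If $F_w(G;I)\ne0$, then there is a set of at most $w$ vertices of $I$ such that every vertex of $I$ is within graph distance $2$ of one of them.
\end{lemma}
\begin{proof}
We claim that if a finite graph $H$ has vertices $v_1,\dots,v_r$ at mutual distances at least~$3$, then $\widetilde H_q(\Ind H)=0$ for $q\le r-2$. This is clear if $r=0$ or if $v_1$ is isolated. Otherwise let $u$ be a neighbour of~$v_1$, and let $N[u]$ consist of $u$ and its neighbours. The graph $H-u$ contains all the~$v_a$, and $H-N[u]$ contains $v_2,\dots,v_r$. The claim follows by induction on the number of vertices from the exact sequence
\[
  \widetilde H_q(\Ind(H-u))\to\widetilde H_q(\Ind H)\to\widetilde H_{q-1}(\Ind(H-N[u])).
\]
Now apply it to a maximal set of vertices of $G[I]$ at mutual distances at least~$3$.
\end{proof}

\begin{lemma}\label{MV}
Let $\{W_\alpha\}$ be a family of sets of vertices of $G$ such that every $I$ with $F_w(G;I)\ne0$ lies in some~$W_\alpha$. Then restriction is a quasi-isomorphism from $C_w(G)$ to the total complex of
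\[
  T^{p,j}=\prod_{\alpha_0,\dots,\alpha_p}C_w^j\bigl(G[W_{\alpha_0}\cap\dots\cap W_{\alpha_p}]\bigr).
\]
The same holds for the subcomplexes of cochains that vanish unless $|\vv|$ belongs to a given class of sets closed under taking supersets.
\end{lemma}
\begin{proof}
For fixed~$j$, the complex $T^{*,j}$ is a product over tuples~$\vv$. The factor of $\vv$ is the cochain complex of the simplex on $\{\alpha:|\vv|\subset W_\alpha\}$ with coefficients in $F_w(G;|\vv|)$. This simplex is nonempty whenever the coefficients are nonzero.
\end{proof}

\begin{lemma}\label{crush}
Let $U$ be a nonempty convex subset of a ball of radius $\rho_0$ in~$Q$, with diameter at most~$b$. Let $0<\eps\le\min(b,\rho_0)$ and $\lambda=1+\eps^2/(160b^2)$. Suppose that $G$ is a graph on $\pi^{-1}U$ with
\[
  \Bor_\eps[\pi^{-1}U]\subset G\subset\Bor_{\lambda\eps}[\pi^{-1}U].
\]
Then the map from $G$ to a single edge that collapses $U^+$ and $U^-$ is an equivalence.
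\end{lemma}
\begin{proof}
Fix $o\in U$. Put $U_u=\{x\in U:\rho(o,x)^2\le u\}$ and $G_u=G[\pi^{-1}U_u]$. Set
\[
  \sigma=\frac{\eps^2}{16b^2},\qquad \eta=\frac{\sigma\eps^2}8.
\]
Then $\lambda=1+\sigma/10$, so $\lambda^2\le1+\sigma/4$.

Let $u\ge\eps^2/8$. Define a retraction $f\colon U_u\to U_{u-\eta}$ by moving each $x\notin U_{u-\eta}$ the fraction $\sigma$ of the way along the geodesic to~$o$. This is well defined because $(1-\sigma)^2u\le u-\eta$.

Suppose that $x\in U_u\setminus U_{u-\eta}$, that $y\in U_u$, and that $a=\rho(x,y)<\lambda\eps$. Let $\xi,\zeta\in T_xQ$ be the initial velocities of the geodesics $[0,1]\to U$ from $x$ to $o$ and to~$y$. The lower bound on the Hessian gives
\[
  \eta>\rho(o,y)^2-\rho(o,x)^2\ge-2\langle\xi,\zeta\rangle+a^2/2.
\]
The upper bound then gives
\begin{align*}
  \rho(f(x),y)^2&\le a^2-2\sigma\langle\xi,\zeta\rangle+2\sigma^2b^2
  \le(1-\sigma/2)a^2+\sigma\eta+\sigma\eps^2/8\\
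  &<(1-\sigma/2)(1+\sigma/4)\eps^2+\sigma\eps^2/4<\eps^2.
\end{align*}

Let $f$ act on both copies of~$U_u$. We have shown that if $vv'$ is an edge of~$G_u$, then so is $f(v)v'$. Applying this twice shows that $f$ is a homomorphism, and it is adjacent to the identity. So $G_{u-\eta}\subset G_u$ is an equivalence.

Starting from $u=b^2$, we reach $0<u<\eps^2/8$ in finitely many steps. Then $U_u$ has diameter less than~$\eps$, so $G_u$ is complete bipartite and Example~\ref{pullback} applies.
\end{proof}

\begin{proposition}\label{compare}
Let $0<\eps\le\rho_0/(5w)$ and $\lambda=1+1/(16000w^2)$. Let $G$ be a graph on $Y$ with $\Bor_\eps\subset G\subset\Bor_{\lambda\eps}$. Then $\DH_w^*(G)\to\DH_w^*(\Bor_{\eps'})$ is an isomorphism for $0<\eps'\le\eps$.
\end{proposition}
\begin{proof}
Call a finite family of balls $B(z_a,r_a)$ in $Q$ \emph{separated} if all $r_a\le5w\eps$ and $\rho(z_a,z_b)\ge r_a+r_b+2\eps$ for $a\ne b$. Let the $W_\alpha$ be the preimages in $Y$ of the unions of separated families.

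We check the hypothesis of Lemma~\ref{MV} for both graphs. If $F_w$ is nonzero on~$I$, then by Lemma~\ref{radius} the set $\pi I$ is covered by at most $w$ balls of radius~$4\eps$. Two balls that violate the separation inequality lie in one ball of radius $r_a+r_b+\eps$, centred on a minimizing geodesic between their centres. Replacing them by this ball preserves $\sum_a(r_a+\eps)$, which is at most~$5w\eps$. After finitely many replacements the family is separated.

A finite intersection of the $W_\alpha$ is the preimage of a finite union of convex sets. Each of them lies in a ball of radius at most $5w\eps\le\rho_0$. Their mutual distances are at least~$2\eps$, so neither graph has edges between their preimages. Apply Lemma~\ref{crush} with $b=10w\eps$, at the scales $\eps$ and~$\eps'$. On the intersection, both graphs map compatibly by equivalences to the same disjoint union of edges. Hence the map of the double complexes of Lemma~\ref{MV} is a quasi-isomorphism for each fixed~$p$.
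\end{proof}

\subsection{The sampling theorem}

\begin{theorem}\label{thm-sample}
Let $Y$ be an antipodal manifold of diameter~$D$, with quotient~$Q$. There is $\gamma>0$ with the following property. Let $w=j-i\ge1$, let $X$ be a finite pseudo-metric space with $\dgh(X,Y)<\delta$, and suppose that
\[
  \frac{w^2\delta}\gamma\le\eps\le\frac\gamma w.
\]
Then
\[
  \HH_{-i,2j}\bigl(\mathcal Z_{R(X,D-\eps)}\bigr)\cong H_c^{2i-j}\bigl(\Conf_w(Q);\kk^\pm\bigr).
\]
The structure maps between any two scales in this range are isomorphisms.
\end{theorem}
\begin{proof}
Take a correspondence between $X$ and $Y$ of distortion less than~$2\delta$. Since $Y$ has no isolated points, we can choose distinct points $y_x\in Y$, each arbitrarily close to a point corresponding to $x\in X$. Send $y_x$ to~$x$, and send every other point of $Y$ to a corresponding point. This gives a surjection $f\colon Y\to X$ of distortion less than~$2\delta$.

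By Example~\ref{pullback}, the graph $G=f^{-1}G(X,D-\eps)$ has the same double homology as $G(X,D-\eps)$. For small $\gamma$ we have $2\delta\le\eps$, and~\eqref{sandwich} gives
\[
  \Bor_{\eps-\kappa}\subset G\subset\Bor_{\eps+\kappa},\qquad
  \kappa=2\delta+8L\eps^3\le(2\gamma+8L\gamma^2)\frac\eps{w^2}.
\]
If $\gamma$ is small enough, independently of~$w$, then Proposition~\ref{compare} applies with $\eps-\kappa$ in place of~$\eps$. Therefore
\[
  \DH_w^j(G)\to\varinjlim_{\eps'\to0}\DH_w^j(\Bor_{\eps'})=\DH_w^j(Y,D^-)
\]
is an isomorphism. These isomorphisms commute with the structure maps, since $f$ does not depend on~$\eps$. It remains to apply Theorem~\ref{thm-diam}, noting that $j-2w=2i-j$.
\end{proof}

\begin{example}
Let $Y=S^1$. The space $\Conf_w(\RR P^1)$ is a bundle of open $(w-1)$-simplices over a circle, and $\kk^\pm$ is its orientation system. So a dense sample has one copy of $\kk$ at $j=3w-1$, one at $j=3w$, and nothing else in weight~$w$.

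Let $Y=S^2$, $\kk=\mathbb F_2$ and $w=2$. The space $\Conf_2(\RR P^2)$ deformation retracts onto the space of unordered pairs of orthogonal lines. This is the quotient of $S^3$ by the generalized quaternion group of order~$16$. By Poincar\'e duality, a dense sample has double homology of ranks $1,2,2,1$ in the bidegrees $(-3,10)$, $(-4,12)$, $(-5,14)$, $(-6,16)$.
\end{example}

\section{Hard spheres and volume}\label{sec-hard}
The groups in Theorem~\ref{thm-sample} depend only on the topology of~$Q$. In this section we show that the lengths of the corresponding bars reflect its geometry.

\subsection{Comparison with hard spheres}
Keep the notation of Section~\ref{sec-sample}, and fix~$w$. For $r\ge0$, let $\Omega_r\subset\Conf_w(Q)$ be the open set of configurations whose mutual distances all exceed~$r$. This is the configuration space of $w$ hard spheres of diameter~$r$.

\begin{proposition}\label{upper}
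Let $0<\eps\le\rho_0$. The image in $A$ of any $c\in C_w(\Bor_\eps)$ is supported on configurations whose mutual distances are all at least~$\eps$.
\end{proposition}
\begin{proof}
Let $S\subset Y$ be a union of $w$ antipodal pairs, two of which are at distance less than $\eps$ in~$Q$. Then some $a,b\in S$ in different pairs are adjacent in~$\Bor_\eps$. Choose $(s,\eta)$ adapted to $S$ such that $G(Y,s)\subset\Bor_\eps$, and such that every point of $p^{-1}(a)$ is adjacent in $\Bor_\eps$ to every point of~$p^{-1}(b)$.

Let $I\subset N_\eta$ be a finite set meeting every ball. The composite
\[
  \Ind\Bor_\eps[I]\hookrightarrow\Ind G(Y,s)[I]\xrightarrow{\ \simeq\ }\Ind G_S\cong S^{w-1}
\]
misses the interior of the edge~$ab$, so it is null-homotopic. Hence the first map is zero on~$\widetilde H_{w-1}$, and $c$ vanishes near~$S$.
\end{proof}

By~\eqref{supports}, for $0\le r<\eps$ we obtain maps
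\[
  \beta\colon\DH_w^{q+2w}(\Bor_\eps)\to H_c^q(\Omega_r;\kk^\pm).
\]
For $r=0$ this is the map to the limit $\DH_w^{q+2w}(Y,D^-)$.

\begin{theorem}\label{thm-hard}
Let $0\le r<\eps\le\rho_0/2$. For all $w\ge1$ and all~$q$, the map induced by the open inclusion $\Omega_{12\eps}\subset\Omega_r$ factors as
\[
  H_c^q(\Omega_{12\eps};\kk^\pm)\longrightarrow\DH_w^{q+2w}(\Bor_\eps)\xrightarrow{\ \beta\ }H_c^q(\Omega_r;\kk^\pm).
\]
\end{theorem}
\begin{proof}
Call a subset of $Y$ \emph{$u$-spread} if its image in $Q$ contains $w$ points at mutual distances greater than~$u$. Supersets of spread sets are spread. So the cochains that vanish unless $|\vv|$ is $u$-spread form a subcomplex $P_u(\eps')\subset C_w(\Bor_{\eps'})$. Let $P_u\subset A$ be the direct limit as $\eps'\to0$. We have
\begin{equation}\label{spread}
  A(\Omega_u)\subset P_u\subset A(\Omega_r)\qquad\text{for }r<u.
\end{equation}
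The first inclusion holds because the sets that are not $u$-spread form a compact subset of $\exp Y$ disjoint from~$\Omega_u$. The second holds because a configuration that is a limit of $u$-spread sets has mutual distances at least~$u$.

For $z=(z_1,\dots,z_w)\in Q^w$, put $W_z=\pi^{-1}\bigcup_aB(z_a,2\eps)$. By Lemma~\ref{radius}, this family satisfies the hypothesis of Lemma~\ref{MV} for $\Bor_{\eps'}$ whenever $\eps'\le\eps$. Let $T(\eps')$ be the resulting double complex of cochains supported on $4\eps$-spread sets. Then $P_{4\eps}(\eps')\to T(\eps')$ is a quasi-isomorphism.

Call $z$ \emph{wide} if its entries are at mutual distances greater than~$8\eps$. Let $E(\eps')\subset T(\eps')$ consist of the elements that vanish on every index sequence $(z^0,\dots,z^p)$ with no wide member. This is a double subcomplex, and it has the following two properties.

\smallskip
(a) \emph{The image of $P_{12\eps}(\eps')$ lies in $E(\eps')$.} Suppose that $\pi W_z$ contains $w$ points at mutual distances greater than~$12\eps$. These points lie in different balls, so $z$ is wide.

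\smallskip
(b) \emph{The map $E(\eps)\to E(\eps')$ is a quasi-isomorphism.} Fix an index sequence with a wide member~$z$, and put $W=W_{z^0}\cap\dots\cap W_{z^p}$. A subset of $W_z$ is $4\eps$-spread exactly when its image meets all $w$ balls of~$z$. If $\pi W$ misses one of these balls, the factor of this index sequence is zero for both scales.

Suppose that $\pi W$ meets them all. Each ball of $z^l$ meets at most one ball of~$z$, and each ball of $z$ meets some ball of~$z^l$. So the balls of $z^l$ are matched bijectively with those of~$z$. Hence $\pi W$ is a union of $w$ nonempty convex sets, one in each ball of~$z$, at mutual distances at least~$4\eps$. With their preimages as blocks, the factor in question is $C_w^\circ(\Bor_{\eps'}[W])$. By Lemma~\ref{crush} with $b=4\eps$ and Proposition~\ref{homotopy}, the map $C_w^\circ(\Bor_\eps[W])\to C_w^\circ(\Bor_{\eps'}[W])$ is a quasi-isomorphism. This proves~(b).

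\smallskip
By (a) and (b), we can form the composite
\[
  H^*(P_{12\eps}(\eps'))\to H^*(E(\eps'))\cong H^*(E(\eps))\to H^*(T(\eps))\cong H^*(P_{4\eps}(\eps)).
\]
By naturality, following it by restriction to $H^*(P_{4\eps}(\eps'))$ gives the map induced by inclusion. These composites are compatible as $\eps'$ decreases. So the map $H^*(P_{12\eps})\to H^*(P_{4\eps})$ factors through $H^*(P_{4\eps}(\eps))$. By~\eqref{spread}, the composite
\[
  H^*(A(\Omega_{12\eps}))\to H^*(P_{12\eps})\to H^*(P_{4\eps}(\eps))\to\DH_w^*(\Bor_\eps)\to H^*(A(\Omega_r))
\]
is therefore induced by inclusion. Now apply~\eqref{supports}.
\end{proof}

\subsection{Lengths of bars}
The bound on $\eps$ in Theorem~\ref{thm-hard} does not depend on~$w$, so we can let $w$ grow. For $w\ge2$, let $p_w$ be the largest possible minimal distance among $w$ points of~$Q$.

Take $\kk=\mathbb F_2$. Since $\Conf_w(Q)$ is a connected manifold of dimension~$nw$, Theorem~\ref{thm-diam} gives $\DH_w^{(n+2)w}(Y,D^-)=\mathbb F_2$. The module vanishes for $t\ge D$. Thus exactly one bar of bidegree $(-(n+1)w,2(n+2)w)$ ends at~$D$. Its length is
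\[
  \ell_w=\sup\bigl\{\eps:\DH_w^{(n+2)w}(Y,D-\eps)\to\DH_w^{(n+2)w}(Y,D^-)\text{ is nonzero}\bigr\}.
\]

\begin{corollary}\label{cor-vol}
Let $Y$ be an antipodal $n$-manifold. As $w\to\infty$,
\[
  \bigl(\tfrac1{12}-o(1)\bigr)p_w\le\ell_w\le(1+o(1))p_w,
\]
and the upper bound holds for every bar of weight $w$ that ends at~$D$. Consequently
\[
  \frac1{12}-o(1)\le\ell_w\Bigl(\frac{\omega_n\,w}{\Vol Q}\Bigr)^{1/n}\le2+o(1).
\]
\end{corollary}
\begin{proof}
We have $p_w\to0$. By~\eqref{sandwich}, we may therefore replace $G(Y,D-\eps)$ by~$\Bor_\eps$, at the cost of factors $1+o(1)$.

If $\eps>p_w$, then Proposition~\ref{upper} shows that $C_w(\Bor_\eps)\to A$ is zero. This gives the upper bound. If $12\eps<p_w$, then $\Omega_{12\eps}$ is a nonempty open subset of the connected manifold~$\Omega_0$. So $H_c^{nw}(\Omega_{12\eps};\mathbb F_2)\to H_c^{nw}(\Omega_0;\mathbb F_2)$ is onto, and Theorem~\ref{thm-hard} gives the lower bound.

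Balls of radius $r$ in $Q$ have volume $(1+o(1))\omega_nr^n$, uniformly as $r\to0$. There are $w$ disjoint balls of radius~$p_w/2$. For $r>p_w$, a maximal set of points at mutual distances at least $r$ has fewer than $w$ elements, and the $r$-balls about these points cover~$Q$. Comparing volumes gives
\[
  1-o(1)\le p_w(\omega_nw/\Vol Q)^{1/n}\le2+o(1).\qedhere
\]
\end{proof}

For the circle we have $p_w=\pi/w$. The upper bound then shows that the range $\eps\le\gamma/w$ in Theorem~\ref{thm-sample} cannot be improved in general, except for the constant. We have not optimized the constant~$12$. We do not know whether $\ell_w(w/\Vol Q)^{1/n}$ converges to a constant depending only on~$n$.

\begin{thebibliography}{BLPSS25}

\bibitem[AEMM25]{AEMM}
H.~Adams, A.~Elchesen, S.~Mallick and M.~Moy.
Anti-Vietoris--Rips metric thickenings and Borsuk graphs. arXiv:2503.08862.

\bibitem[BLPSS25]{BLPSS}
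A.~Bahri, I.~Limonchenko, T.~Panov, J.~Song and D.~Stanley.
A stability theorem for bigraded persistence barcodes.
\emph{Discrete Comput. Geom.}, 2025. arXiv:2303.14694.

\bibitem[Bar13]{Bar}
J.~A. Barmak. Star clusters in independence complexes of graphs.
\emph{Adv. Math.}, 241:33--57, 2013.

\bibitem[BBK14]{BBK}
Yu.~Baryshnikov, P.~Bubenik and M.~Kahle.
Min-type Morse theory for configuration spaces of hard spheres.
\emph{Int. Math. Res. Not.}, (9):2375--2395, 2014.

\bibitem[CCC23]{CCC1}
L.~Caputi, D.~Celoria and C.~Collari.
Categorifying connected domination via graph \"uberhomology.
\emph{J. Pure Appl. Algebra}, 227(9):107381, 2023.

\bibitem[CCC24]{CCC2}
L.~Caputi, D.~Celoria and C.~Collari.
Bridging between \"uberhomology and double homology. arXiv:2406.18778.

\bibitem[CSGO16]{CSGO}
F.~Chazal, V.~de~Silva, M.~Glisse and S.~Oudot.
\emph{The Structure and Stability of Persistence Modules}. Springer, 2016.

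\bibitem[Doc09]{Doc}
A.~Dochtermann. Hom complexes and homotopy theory in the category of graphs.
\emph{European J. Combin.}, 30:490--509, 2009.

\bibitem[Fuk86]{Fuk}
D.~B. Fuks. \emph{Cohomology of Infinite-Dimensional Lie Algebras}. Consultants Bureau, 1986.

\bibitem[Gro17]{Gro}
M.~Gromov. Morse spectra, homology measures and parametric packing problems. arXiv:1710.03616.

\bibitem[Hau95]{Hau}
J.-C. Hausmann. On the Vietoris--Rips complexes and a cohomology theory for metric spaces.
In \emph{Prospects in Topology}, Ann. of Math. Stud. 138, pages 175--188, 1995.

\bibitem[KS90]{KS}
M.~Kashiwara and P.~Schapira. \emph{Sheaves on Manifolds}. Springer, 1990.

\bibitem[KSV26]{KSV}
D.~Kishimoto, D.~Stanley and C.~G. Valenzuela~Ruiz.
Moment angle complexes and duality for tight manifolds. arXiv:2604.16739.

\bibitem[Lat01]{Lat}
J.~Latschev. Vietoris--Rips complexes of metric spaces near a closed Riemannian manifold.
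\emph{Arch. Math.}, 77:522--528, 2001.

\bibitem[LMW26]{LMW}
S.~Lim, F.~M\'emoli and Q.~Wang.
Gromov--Hausdorff distances between spheres: asymptotics and Vietoris--Rips coindex bounds. arXiv:2609.07778.

\bibitem[LPSS23]{LPSS}
I.~Limonchenko, T.~Panov, J.~Song and D.~Stanley.
Double cohomology of moment-angle complexes.
\emph{Adv. Math.}, 432:109274, 2023.

\bibitem[Mes03]{Mes}
R.~Meshulam. Domination numbers and homology.
\emph{J. Combin. Theory Ser. A}, 102:321--330, 2003.

\bibitem[SV25]{SV}
D.~Stanley and C.~G. Valenzuela~Ruiz.
Double homology and wedge-decomposable simplicial complexes.
\emph{Topology Appl.}, 367:109319, 2025.

\bibitem[Val24]{Val}
C.~G. Valenzuela~Ruiz. Sphere triangulations and their double homology. arXiv:2405.00990.

\bibitem[Vas92]{Vas}
V.~A. Vassiliev. \emph{Complements of Discriminants of Smooth Maps: Topology and Applications}.
Amer. Math. Soc., 1992.

\bibitem[Wei99]{Wei}
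M.~Weiss. Embeddings from the point of view of immersion theory, Part~I.
\emph{Geom. Topol.}, 3:67--101, 1999.

\end{thebibliography}

\end{document}
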